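# Nonconvex Regularization Nearly Matches Every Accurate Estimator in Smooth Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonconvex and non-separable regularizers are adopted because they promise better estimates. We ask how far this promise goes. We consider regression and classification with a known smooth likelihood, whose loss may be nonconvex, over a convex class of predictors. Our assumptions cover bounded linear predictors with sub-Gaussian covariates in any dimension, as well as Hölder classes of any smoothness. Given $\epsilon>0$ and any estimator that uses $(1-\epsilon)n$ samples and takes values in the class, we show that there is one data-independent regularizer with the following property. The regularized maximum likelihood estimator on $n$ samples has Kullback–Leibler risk at most $1+\epsilon$ times that of the competitor, plus $O(1/n)$, at every signal where the competitor's risk is below a small constant. No constant depends on the dimension or on the competitor. Consequently, regularization attains the exact minimax constant whenever the minimax risk vanishes more slowly than $1/n$ and is insensitive to small relative changes of the sample size. Neither convex nor separable regularizers can match every competitor in this way. Our result concerns existence and global minimizers, and we claim no efficient algorithm.

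## 1 Introduction

Many estimators in high dimensional statistics minimize a loss plus a regularizer. Yu, Zheng, Marchetti-Bowick and Xing [1] developed an algorithm for the case where these functions are nonconvex and non-separable, motivated by the better estimates that such functions give. They also showed that on the real line every monotone thresholding rule (compact-valued, with closed graph) is the proximal map of some regularizer. One may therefore choose the rule first and recover the regularizer afterwards. This suggests a much broader question. *Given any good estimator for a regression problem, is there a regularizer that does as well?* If not, the template of a loss plus a regularizer has a statistical cost that no optimization algorithm can remove.

Existing works give partial answers. a). Penalized likelihood attains optimal rates over very general classes, but up to constant factors [2, 3]. b). Exact constants are known for particular classes, such as Sobolev balls [4] and sparse vectors under Gaussian design [5]. c). Under Gaussian noise the posterior mean is a regularized least squares estimator [6, 7]. Together with the classical theory of admissibility [8], this essentially settles denoising. In regression, however, the regularizer of [7] is built from the observed design matrix. d). When the dimension is proportional to the sample size, precise asymptotics describe optimal and nonconvex regularizers [9–11] and exhibit barriers for convex ones [12, 13]. These works use Gaussian or rotationally invariant designs and determine the risk up to an additive $o(1)$, which does not identify constants when the risk itself tends to zero.

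We answer the question wherever the competitor is accurate, by making the following contributions:

- Proving a finite-sample oracle inequality, with leading constant $1+\epsilon$ and remainder $O(1/n)$, against an *arbitrary* competitor that uses $(1-\epsilon)n$ samples (Theorem 1). Under Assumption 1 below, it holds with exponential tails at all signals where the competitor's risk is below a constant.
- Deducing that regularized likelihood is asymptotically minimax, with the exact constant, over arbitrary subsets of such models. We need the minimax risk to vanish, to dominate $1/n$, and to be stable in the sample size (Theorem 2). The constant need not be known.
- Showing that Theorem 1 fails for convex regularizers, for separable regularizers, and without our condition on the covariates (Propositions 4 and 5).

We borrow several ideas. The regularizer is an entropic relative of the proximal average [1, 14] and of the regularizers in [6, 7]. We use localized PAC-Bayesian bounds [15], least favorable priors [16], and estimators that minimize an exponential moment of the loss [17]. We also use reverse hypercontractivity [18], whose role in strong converses was developed in [19].

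Section 2 states the problem and Section 3 develops the tools. The main theorems are in Section 4 and the counterexamples in Section 5. All proofs are in the appendices.

## 2 Problem Formulation

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$. The covariates have a known distribution, and $\|u\|^2=\mathbb E\,u(x)^2$. Given $x_i$, the response has density $\exp(-\ell(\beta(x_i),\cdot))$ with respect to a fixed measure. The unknown signal $\beta$ lies in a class $\mathcal F$ of real functions. We are interested in the estimators

$$\hat w_f\in\operatorname*{argmin}_{w\in\mathcal F}\ L(w)+f(w),\qquad L(w)=\sum_{i=1}^n\ell(w(x_i),y_i),\tag{1}$$

where $f:\mathcal F\to\mathbb R\cup\{\infty\}$ is fixed before any $x_i$ or $y_i$ is seen. An *estimator* is a measurable function $T$ of the sample with values in $\mathcal F$. The excess loss and the risk are

$$D(\beta,w)=\mathbb E_\beta\big[\ell(w(x),y)-\ell(\beta(x),y)\big],\qquad R(T,\beta)=\mathbb E_\beta D(\beta,T).$$

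Thus $D$ is the Kullback–Leibler divergence for one sample. For Gaussian noise of variance $\sigma^2$ it equals $\|w-\beta\|^2/(2\sigma^2)$, and (1) is regularized least squares. Primes on $\ell$ denote derivatives in its first argument.

**Assumption 1** *The class $\mathcal F$ is convex and totally bounded in $\|\cdot\|$. For some $\kappa\ge1$:*

*a). $\ell(\cdot,y)$ is three times continuously differentiable, with $|\ell''|,|\ell'''|\le\kappa$;*

*b). $D(\beta,w)\ge\|w-\beta\|^2/\kappa$ for all $\beta,w\in\mathcal F$;*

*c). there is a nondecreasing $\omega:(0,\infty)\to(0,\kappa]$, with $\omega(s)\to0$ as $s\downarrow0$, such that for all $u\in\mathcal F-\mathcal F$ with $\|u\|>0$,*

$$\mathbb E\big[u(x)^2\exp\big(u(x)^2/\omega(\|u\|)^2\big)\big]\le\kappa\|u\|^2 .$$

Total boundedness is only qualitative, and no covering number enters our bounds. Condition c) says that two nearby predictors do not owe their distance to large discrepancies on rare inputs.

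**Example 1 (Structured linear regression)** *Let $x\in\mathbb R^p$ be isotropic with $\mathbb E\exp(\langle x,u\rangle^2/\kappa_0^2)\le2$ for all unit vectors $u$. Let $\mathcal F$ consist of the linear functions in the unit ball, and let the noise be Gaussian. Assumption 1 holds with $\omega(s)=\sqrt2\kappa_0\min\{s,2\}$, and $\kappa$ does not depend on $p$. The competitor may exploit sparsity, low rank, or the graph structure considered in [1].*

**Example 2 (Robust classification and regression)** *Keep this class, and flip the labels of a logistic model with probability $\rho\in(0,\frac12)$. The loss $-\log\big(\rho+(1-2\rho)/(1+e^{-yz})\big)$ is bounded and nonconvex, like the truncated hinge loss in [1], and it satisfies a). To check b), note that the conditional divergence is at least $c_M(w(x)-\beta(x))^2$ where $|w(x)|,|\beta(x)|\le M$. By Cauchy–Schwarz, this event carries half of $\|w-\beta\|^2$ for a large constant $M$. The same argument covers logistic regression and regression with Cauchy or Student noise.*

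**Example 3 (Nonparametric classes)** *Let $\mathcal F$ be a Hölder ball on $[0,1]^d$ of any positive smoothness, and let $x$ have full support. By compactness, $\sup\{\|u\|_\infty:u\in\mathcal F-\mathcal F,\ \|u\|\le s\}\to0$ as $s\downarrow0$, which gives c). All the likelihoods above satisfy a) and b).*

We now explain the idea. For a distribution $Q$ of a random function $b\in\mathcal F$, let $m_Q$ be its mean. Given a prior $\pi$ with posterior $\Pi$, we have

$$L(m_Q)+\Gamma(Q)+\mathrm{KL}(Q\|\pi)=\mathrm{KL}(Q\|\Pi)+\text{const},\qquad \Gamma(Q):=\mathbb E_QL(b)-L(m_Q).\tag{2}$$

So the posterior mean solves a problem of the form (1), except that the Jensen gap $\Gamma$ depends on the data. We would like to replace $\Gamma$ by its population value. There are three difficulties. a). The error must be controlled for data-dependent $Q$, in any dimension. b). The objective (2) need not be strongly convex in $m_Q$, so a small error may move its minimizer far. c). A posterior mean is good on average over $\beta$, whereas we want a guarantee at each $\beta$.

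## 3 Technical Results

Assumption 1 is in force, and $\epsilon\in(0,1)$ is fixed. The letter $C$ denotes constants that depend only on $\kappa$. A random variable $V\ge0$, which may depend on $\beta$, is *light* if $\mathbb E_\beta e^{V/C'}\le2$ for some $C'$ depending only on $\epsilon,\kappa,\omega$. Sums and constant multiples of light variables are light. Both $C$ and the light variable $V$ may change from line to line.

The local geometry is given by the Fisher information $J(z)=\mathbb E[\ell''(z,y)\mid\beta(x)=z]$ and the quadratic form

$$q_\beta(u)=\tfrac12\mathbb E\big[J(\beta(x))\,u(x)^2\big].$$

Our first result turns a bound in expectation into a bound with exponential tails. It loses almost nothing in the risk or in the sample size, whereas the usual median trick loses in both (proof in Appendix B).

**Proposition 1** *There is $c_0=c_0(\epsilon,\kappa,\omega)>0$ with the following property. For every estimator $T$ that takes finitely many values and uses at most $(1-\epsilon)n$ samples, there is an estimator $U$ on $n$ samples such that*

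$$D(\beta,U)\le(1+\epsilon)R(T,\beta)+V/n\qquad\text{whenever }R(T,\beta)\le c_0 .$$

Next we control the Jensen gap. We measure the size of $Q$ by

$$N(Q)=\mathrm{KL}(Q\|\Pi)+n\,\mathbb E_Q\|b-\beta\|^2 .$$

The result holds for every prior, however complex (proof in Appendix C).

**Proposition 2** *Let $\pi$ be a finitely supported prior on $\mathcal F$, let $\beta\in\mathcal F$, and let $\omega(2s)\le1/(2\kappa)$. There is a light $V$ such that for all $Q\ll\pi$:*

*i). if $Q$ is supported within distance $s$ of $\beta$, then $|\Gamma(Q)-n\mathbb E_Qq_\beta(b-m_Q)|\le C\omega(2s)N(Q)+V$;*

*ii). if the support of $Q$ has diameter at most $s$, then $|\Gamma(Q)|\le Cs^2n+C\omega(s)^2N(Q)+V$.*

To obtain stability we reward the variance of $Q$. Take $T$ and $U$ as in Proposition 1, and a finite set $\Theta\subseteq\mathcal F$ on which $R(T,\cdot)\le c_0$. Put

$$g(b)=\big(D(b,U)-(1+\epsilon)R(T,b)\big)_+,\qquad\varphi(b)=(1+\epsilon)^3R(T,b).$$

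By Proposition 1 there is $\delta_1=\delta_1(\epsilon,\kappa,\omega)\in(0,1]$ with $\mathbb E_be^{\delta_1ng(b)}\le2$ for all $b\in\Theta$. Set $\delta=\delta_1/(8\kappa^2)$ and $\gamma=\delta n$. For a prior on $\Theta$, define

$$S(Q)=\mathrm{KL}(Q\|\Pi)-\gamma\,\mathbb E_Q\big[q_U(b-m_Q)-\varphi(b)\big].$$

For a suitable prior, the minimizer of $S$ is stable and is accurate at every point of $\Theta$ (proof in Appendix D).

**Proposition 3** *There are $c_1\in(0,c_0]$ and $C_1\ge1$, depending only on $\epsilon,\kappa,\omega$, such that the following holds if $\bar R:=\max_\Theta R(T,\cdot)\le c_1$. There are a prior $\pi$ on $\Theta$ and a minimizer $Q^*$ of $S$, with mean $m^*$, such that for each $\beta\in\Theta$ and all $Q\ll\pi$:*

*i). $e(Q):=S(Q)-S(Q^*)=\mathrm{KL}(Q\|Q^*)+\gamma q_U(m_Q-m^*)$;*

*ii). $q_U(m^*-\beta)\le\varphi(\beta)+V/n$;*

*iii). $N(Q)+n\|U-\beta\|^2\le C_1(e(Q)+H)$;*

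*iv). $Q^*(\|b-U\|>s)\le\exp(C_1H-ns^2/C_1)$ whenever $s^2\ge4\kappa\bar R$.*

*Here $V\ge1$ is light and $H=n\varphi(\beta)+V$.*

We can now define the regularizer.

**Definition 1 (Entropic proximal average)** *Given this prior and a radius $s_1>0$, let*

$$f(w)=\min_Q\Big\{\mathrm{KL}(Q\|\pi)+\gamma\,\mathbb E_Q\varphi(b)+(n-\gamma)\,\mathbb E_Q\,q_w(b-w)\Big\}.\tag{3}$$

*The minimum is over distributions $Q$ on $\Theta$ that have mean $w$ and support of diameter at most $s_1$. We set $\min\emptyset=\infty$.*

This function involves no data. To explain the name, recall that the proximal average of convex functions is [14]

$$w\mapsto\min\Big\{\sum_k\alpha_kf_k(b_k)+\tfrac1{2\mu}\sum_k\alpha_k\|b_k-w\|^2:\ \sum_k\alpha_kb_k=w\Big\}.$$

In (3) the weights also vary, at an entropic cost. The constraint on the diameter keeps $Q$ where Proposition 2 applies. The admissible $Q\ll\pi$ form a compact set on which the objective is continuous, so (1) has a minimizer.

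## 4 Theoretical Justification

Combining the three propositions gives our main result (proof in Appendix E).

**Theorem 1** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. There are $c_\epsilon,C_\epsilon>0$, depending only on $\epsilon,\kappa,\omega$, with the following property. For every $n$ and every estimator $T$ that uses at most $(1-\epsilon)n$ samples, there is a regularizer $f$ for which (1) always has a minimizer and the following holds. For every $\beta\in\mathcal F$ with $R(T,\beta)\le c_\epsilon$ and every $v\ge0$, with probability at least $1-e^{-v}$, all minimizers of (1) satisfy*

$$D(\beta,\hat w_f)\le(1+\epsilon)R(T,\beta)+C_\epsilon\frac{1+v}{n}.$$

*In particular, $R(\hat w_f,\beta)\le(1+\epsilon)R(T,\beta)+2C_\epsilon/n$ at all such $\beta$, for any measurable choice of minimizer.*

The regularizer depends on $T$, $n$, $\epsilon$ and the model. It has no parameter to be tuned on the data. Since the inequality is pointwise in $\beta$, it also transfers adaptation. If $T$ is accurate on many classes at once, through cross-validation, aggregation or any other device, then a single regularizer inherits all these guarantees up to the stated error.

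To state the minimax consequence, consider a sequence of models $\mathcal F_n$ and arbitrary subsets $\Theta_n\subseteq\mathcal F_n$. Let $r_n(t)=\inf_T\sup_{\beta\in\Theta_n}R(T,\beta)$, where $T$ ranges over estimators on $t$ samples (proof in Appendix F).

**Theorem 2** *Let the models satisfy Assumption 1 with the same $\kappa$ and $\omega$. Suppose that*

$$r_n(n)\to0,\qquad n\,r_n(n)\to\infty,\qquad\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{r_n(\lfloor(1-\epsilon)n\rfloor)}{r_n(n)}=1 .$$

*Then there are regularizers $f_n$ with $\sup_{\beta\in\Theta_n}R(\hat w_{f_n},\beta)=(1+o(1))\,r_n(n)$.*

The last hypothesis holds, for instance, if $r_n(t)\sim A_nt^{-a}$ for $t$ proportional to $n$. It excludes a phase transition at the given sample size. Theorem 2 is an analogue of the efficiency of maximum likelihood in regular parametric models, for problems whose effective dimension grows.

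## 5 Counterexamples

Both kinds of freedom studied in [1] are needed for Theorem 1 (proof in Appendix G).

**Proposition 4** *Consider Example 1 with $p=n$, standard Gaussian covariates and noise level $\sigma=12$. There are sets $\Theta_n\subseteq\mathcal F$ on which an estimator using $\lfloor n/2\rfloor$ samples has exponentially small maximal risk. Let each $f_n:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper and either convex or separable, i.e. of the form $\sum_jf_{n,j}(w_j)$. Then any minimizers of $L+f_n$ over $\mathbb R^n$ have maximal risk on $\Theta_n$ bounded away from zero for large $n$.*

The condition on the covariates cannot simply be dropped either (proof in Appendix H).

**Proposition 5** *Theorem 1 is false without the requirement $\omega(s)\to0$, even for Gaussian noise and uniformly bounded classes.*

## 6 Conclusions

In the smooth models considered here, restricting attention to a likelihood plus a fixed regularizer costs at most a factor $1+\epsilon$ in risk, a fraction $\epsilon$ of the sample, and an $O(1/n)$ remainder, wherever the competitor is accurate. Our theorem does not cover signals at which the competitor's risk exceeds $c_\epsilon$. The prior comes from a fixed point theorem, and the minimization in (1) may be intractable. It would be valuable to know when the regularizer can be replaced by a sum of simple terms, to which the algorithm of [1] applies.

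# Supplement

## A Properties of the model

**Lemma 1** *Let $\beta,\beta'\in\mathcal F$ and $u\in\mathcal F-\mathcal F$.*

*i). $\|u\|\le C$, $\mathbb Eu^4\le C$, and $\mathbb E|u|^3\le\kappa\omega(\|u\|)\|u\|^2$. Also $\log\mathbb Ee^{\lambda u^2}\le\kappa\lambda\|u\|^2$ for $0\le\lambda\le\omega(\|u\|)^{-2}$.*

*ii). $0\le q_\beta(u)\le\kappa\|u\|^2/2$. If $\|u\|,\|\beta-\beta'\|\le s$, then*
$$|q_\beta(u)-q_{\beta'}(u)|\le C\omega(s)\big(\|u\|^2+\|\beta-\beta'\|^2\big).$$

*iii). If $w=\beta+u\in\mathcal F$, then $D(\beta,w)$ and $q_\beta(u)$ both lie in $[\|u\|^2/\kappa,\ \kappa\|u\|^2/2]$, and they differ by at most $C\omega(\|u\|)\|u\|^2$.*

*iv). For such $w$, let $\Delta=\ell(w(x),y)-\ell(\beta(x),y)$. There is $a_0=a_0(\kappa)\in(0,1)$ such that $\log\mathbb E_\beta e^{a\Delta}\le aD(\beta,w)+Ca^2\|u\|^2$ for $|a|\le a_0$.*

*v). $D$ is $C$-Lipschitz in each argument.*

**Proof:** For i), Jensen's inequality in Assumption 1c) gives $\|u\|^2\le\kappa^2\log\kappa$. The other claims follow from $t^2\le e^{t^2}$, $|t|\le e^{t^2}$ and $e^t\le1+te^t$.

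Since $e^{-\ell(z+t,\cdot)}$ integrates to one and $\ell''\le\kappa$, the score satisfies $\mathbb Ee^{-t\ell'(z,y)}\le e^{\kappa t^2/2}$ for all $t$, when $y$ is drawn at $z$. Hence it has mean zero and $\mathbb Ee^{(\ell')^2/(4\kappa)}\le\sqrt2$. The divergence from $z$ to $z+t$ is therefore the mean of the Taylor remainder $\ell(z+t,y)-\ell(z,y)-t\ell'(z,y)$. It is at most $\kappa t^2/2$, and it is within $\kappa|t|^3/6$ of $J(z)t^2/2$. In particular $0\le J\le\kappa$. By Pinsker's inequality the law of $y$ is $C$-Lipschitz in $z$ for the total variation distance, so $J$ is $C$-Lipschitz.

Now ii) follows from $|\beta-\beta'|u^2\le|\beta-\beta'|^3+|u|^3$ and i). Item iii) follows from the same estimates. For its lower bound on $q_\beta(u)$, apply Assumption 1b) to $\beta+\tau u$ and let $\tau\downarrow0$.

For iv), we have $|\Delta|\le|u|(|\ell'|+\kappa|u|)$. Thus for small $a_0$,
$$\Delta^2e^{a_0|\Delta|}\le Cu^2e^{(\ell')^2/(4\kappa)}e^{u^2/\kappa^2},$$
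and the right side has mean at most $C\|u\|^2$. We conclude with the elementary bound

$$\log\mathbb Ee^{Y}\le\mathbb EY+\tfrac12\mathbb E\big[Y^2e^{|Y|}\big].\tag{4}$$

For v), regard the Taylor remainder as a function of $z$ and $z'=z+t$. Both partial derivatives are bounded by $\kappa|t|$, and the remainder is bounded by $\kappa t^2/2$. Since the law of $y$ is Lipschitz in $z$, the divergence has local Lipschitz constant $C(|t|+t^2)$. Integrate along segments in $\mathcal F$, and use Cauchy–Schwarz and i). ∎

We use the following standard inequality repeatedly.

**Lemma 2** *Let $\nu$ be a distribution on a finite set, independent of the random variables $Y(b)$, and suppose $\mathbb Ee^{Y(b)}\le1$ for each $b$. Then there is a light $V$ with $\mathbb E_QY\le\mathrm{KL}(Q\|\nu)+V$ for all $Q$.*

**Proof:** The Gibbs variational inequality gives $\mathbb E_QY\le\mathrm{KL}(Q\|\nu)+\log\mathbb E_\nu e^Y$. The positive part $V$ of the last term satisfies $\mathbb Ee^V\le2$. ∎

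## B Proof of Proposition 1

We need a special case of reverse hypercontractivity [18], and include a short proof.

**Lemma 3** *Let $z=(z_1,\dots,z_t)$ have independent coordinates. Form $\tilde z$ by replacing each coordinate, independently with probability $\alpha\in(0,1)$, by a fresh copy. For bounded $G$ let $\Psi G=-\log\mathbb E[e^{-G(\tilde z)}\mid z]$. There is $r>0$, depending only on $\alpha$, with $\mathbb Ee^{r\Psi G}\le e^{r\mathbb EG}$.*

**Proof:** Choose $r$ with $(1+r)(1-\alpha/e)^2\le\alpha^r$. We claim that for $F>0$,

$$((1-\alpha)F+\alpha)^{-r}\le1-r(1-\alpha)(F-1)+r(F-1-\log F).$$

The two sides agree to first order at $F=1$. With $X=(1-\alpha)F+\alpha$, the inequality between their second derivatives reads $(1+r)(1-\alpha/X)^2\le X^r$. This is clear for $X\ge e$, and holds for $\alpha<X<e$ by the choice of $r$.

For $t=1$, shift $G$ so that $F=e^{-G}$ has mean one. The claim gives $\mathbb Ee^{r\Psi G}\le1+r\mathbb EG\le e^{r\mathbb EG}$. In general $\Psi=\Psi_1\cdots\Psi_t$, where $\Psi_i$ acts on coordinate $i$. Let $\mathbb E_1$ integrate out $z_1$. By the case $t=1$ and the concavity of $\Psi_2\cdots\Psi_t$,

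$$\mathbb E_1e^{r\Psi G}\le e^{r\mathbb E_1\Psi_2\cdots\Psi_tG}\le e^{r\Psi_2\cdots\Psi_t\mathbb E_1G}.$$

Induction completes the proof. ∎

**Proof of Proposition 1:** It suffices to obtain the factor $1+C\epsilon$ for small $\epsilon$. Let $T$ use the first $t$ samples, and reserve the remaining $k=n-t\ge\epsilon n$ for validation. Write $R=R(T,\beta)$ and $D(b)=D(\beta,b)$.

*Resampling.* For $u\in\mathcal F$, replace each of the first $t$ samples, with probability $\alpha$, by a synthetic pair drawn from the model $u$. Let $\Lambda_u$ be the conditional law, given the data, of $T$ applied to the result. These laws are mutually absolutely continuous. Lemma 1 iv) bounds the Rényi divergence between two models. Applying the data processing inequality to the replacement pattern and the synthetic pairs, we get

$$\mathbb E_{\Lambda_u}(d\Lambda_u/d\Lambda_{u'})^{a_0}\le\big(1-\alpha+\alpha e^{C\|u-u'\|^2}\big)^t\le e^{C\alpha n\|u-u'\|^2}.$$

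The last step uses $\|u-u'\|\le C$. The Gibbs variational inequality now gives a constant $C_0=C_0(\kappa)$ such that for all $Q,u,u'$,

$$\mathrm{KL}(Q\|\Lambda_{u'})\le C_0\big(\mathrm{KL}(Q\|\Lambda_u)+\alpha n\|u-u'\|^2\big).\tag{5}$$

Apply Lemma 3 to $G=\alpha nD(\beta,T)$. It gives $\Psi G\le\alpha nR+V$. Also $\Psi G=\min_Q\{\alpha n\mathbb E_QD+\mathrm{KL}(Q\|\Lambda_\beta)\}$. So the minimizer $Q^\dagger$ satisfies

$$\mathbb E_{Q^\dagger}D\le R+V/n,\qquad\mathrm{KL}(Q^\dagger\|\Lambda_\beta)\le\alpha nR+V.\tag{6}$$

*Validation.* Let $L'$ be the loss on the last $k$ samples, and let $\Delta(b)=L'(b)-L'(\beta)$. Use Lemma 1 iv) with $a=\pm\epsilon/C$, Assumption 1b), and Lemma 2 with $\nu=\Lambda_\beta$. With $A=C/\epsilon$ we obtain, for all $Q$,

$$|\mathbb E_Q\Delta-k\mathbb E_QD|\le\epsilon k\,\mathbb E_QD+A\,\mathrm{KL}(Q\|\Lambda_\beta)+V.\tag{7}$$

Let $Q_u$ minimize $\mathbb E_QL'+C_0A\,\mathrm{KL}(Q\|\Lambda_u)$. Its definition does not involve $\beta$. By (5)–(7), simultaneously for all $u$,

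$$\begin{aligned}(1-\epsilon)k\,\mathbb E_{Q_u}D&\le\mathbb E_{Q_u}\Delta+C_0A\,\mathrm{KL}(Q_u\|\Lambda_u)+C_0A\alpha n\|u-\beta\|^2+V\\&\le\mathbb E_{Q^\dagger}\Delta+C_0A\,\mathrm{KL}(Q^\dagger\|\Lambda_u)+C_0A\alpha n\|u-\beta\|^2+V\\&\le(1+\epsilon)kR+CA\alpha n\big(R+\|u-\beta\|^2\big)+V.\end{aligned}$$

Choosing $\alpha=\epsilon^3/C$ with $C$ large, we get

$$\mathbb E_{Q_u}D\le(1+C\epsilon)R+\epsilon\|u-\beta\|^2/\kappa+V/n.$$

*Iteration.* Fix $u_0\in\mathcal F$. Let $u_{j+1}$ be the mean of $Q_{u_j}$, and let $d_j=\mathbb E_{Q_{u_j}}D$. By Jensen's inequality, $\|u_{j+1}-\beta\|^2\le\kappa d_j$. Hence $d_{j+1}\le(1+C\epsilon)R+\epsilon d_j+V/n$, with the same $V$ for all $j$. Since $d_0\le C$, it follows that

$$d_n\le(1+C\epsilon)R+V/n.\tag{8}$$

Set $U=u_{n+1}$. By Lemma 1 iii), there is $s>0$ such that $D(b)$ and $q_\beta(b-\beta)$ agree within a factor $1+\epsilon$ when $\|b-\beta\|\le s$. For the other $b$ we have $q_\beta(b-\beta)^{1/2}\le CD(b)/s$. As $q_\beta^{1/2}$ is a seminorm,

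$$q_\beta(U-\beta)^{1/2}\le\sqrt{(1+\epsilon)d_n}+Cd_n/s.$$

Choose $c_0$ small. If $d_n\le4c_0$, then $\|U-\beta\|\le s$ and $D(U)\le(1+C\epsilon)d_n$, so (8) proves the claim. If $d_n>4c_0$ and $R\le c_0$, then (8) forces $V\ge c_0n$. The claim then follows from $D\le C$ after enlarging $V$. ∎

## C Proof of Proposition 2

**Proof:** Write $\Delta(b)=L(b)-L(\beta)$ and $d(b)=\|b-\beta\|$. Following [15], we localize the prior. Let $\pi_\beta\propto\pi e^{-And^2}$, where $A=A(\kappa)$ is large. We first show that

$$\mathrm{KL}(Q\|\pi_\beta)\le CN(Q)+V.\tag{9}$$

Since $\Pi\propto\pi_\beta e^{-\Delta+And^2}$, Jensen's inequality for the normalizing constant gives

$$\mathrm{KL}(Q\|\pi_\beta)\le\mathrm{KL}(Q\|\Pi)+\mathbb E_Q[-\Delta+And^2]+\mathbb E_{\pi_\beta}[\Delta-And^2].$$

By Lemma 1 iv), $\mathbb E_\beta e^{a_0(\Delta-And^2)}\le1$. So Lemma 2 bounds the last term by $V$. Also $\mathbb E_\beta e^{-(1+a_0)\Delta(b)}=\mathbb E_be^{-a_0\Delta(b)}\le e^{And(b)^2}$, so Lemma 2 gives

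$$(1+a_0)\,\mathbb E_Q[-\Delta]\le\mathrm{KL}(Q\|\pi_\beta)+An\,\mathbb E_Qd^2+V.$$

Substituting and rearranging proves (9).

For ii), let $b,b'$ be independent draws from $Q$. Taylor's theorem at $m_Q$ gives

$$|\Gamma(Q)|\le\frac\kappa4\,\mathbb E_{Q\otimes Q}\sum_i(b-b')(x_i)^2.$$

Apply Lemma 2 with $\nu=\pi_\beta\otimes\pi_\beta$. For $u=b-b'$, take $Y=\omega(s)^{-2}\big(\sum_iu(x_i)^2-\kappa n\|u\|^2\big)$ if $\|u\|\le s$, and $Y=0$ otherwise. Lemma 1 i) verifies the hypothesis, and (9) yields ii).

For i), expand at $\beta$ instead. Let $J_i=\ell''(\beta(x_i),y_i)$. The second order Taylor remainder is at most $2\kappa\psi$ in absolute value, where $\psi(t)=|t|^3/(1+|t|)$ is convex. Using Jensen's inequality for the remainder at $m_Q$, we get

$$\Big|\Gamma(Q)-\frac14\mathbb E_{Q\otimes Q}\sum_iJ_i\,(b-b')(x_i)^2\Big|\le4\kappa\,\mathbb E_Q\sum_i\psi\big((b-\beta)(x_i)\big).\tag{10}$$

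Put $\eta=\omega(2s)$, so that $\kappa/\eta\le1/(2\eta^2)$. For $u\in\mathcal F-\mathcal F$ with $\|u\|\le2s$, inequality (4) and Assumption 1c) give

$$\log\mathbb E\exp\Big(\pm\frac{J_iu^2-2q_\beta(u)}{\eta}\Big)\le\frac{\kappa^2}{2\eta^2}\mathbb E\big[u^4e^{u^2/(2\eta^2)}\big]\le C\|u\|^2.$$

Similarly, $\log\mathbb Ee^{\psi(u)/\eta}\le\eta^{-1}\mathbb E[|u|^3e^{u^2/(2\eta^2)}]\le C\|u\|^2$. Apply Lemma 2 with $\pi_\beta\otimes\pi_\beta$ and with $\pi_\beta$, again setting $Y=0$ outside the relevant ball. By (9), the right side of (10) is at most $C\eta N(Q)+V$. The quadratic term in (10) is within the same amount of

$$\tfrac n2\,\mathbb E_{Q\otimes Q}\,q_\beta(b-b')=n\,\mathbb E_Qq_\beta(b-m_Q).\qquad∎$$

## D Proof of Proposition 3

**Proof:** Write $q=q_U$. For any prior on $\Theta$, let $m^*$ minimize $w\mapsto\mathbb E_\Pi e^{\gamma(q(b-w)-\varphi(b))}$ over the span of $\Theta$. Modulo the null space of $q$, this function is strictly convex and coercive. Hence the following are uniquely defined:

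$$h(b)=e^{\gamma(q(b-m^*)-\varphi(b))},\qquad Z=\mathbb E_\Pi h,\qquad Q^*=h\Pi/Z.$$

The first order condition says that $q(m_{Q^*}-m^*)=0$, so we may take $m^*=m_{Q^*}$. Since $\mathbb E_Qq(b-m^*)=\mathbb E_Qq(b-m_Q)+q(m_Q-m^*)$, we have

$$S(Q)=\mathrm{KL}(Q\|Q^*)+\gamma q(m_Q-m^*)-\log Z.$$

This proves i), and shows that $S(Q^*)=-\log Z$.

*Choice of the prior.* Put $Z'=\mathbb E_\Pi e^{\delta_1ng}$ and $F_\pi(\beta)=\mathbb E_\beta[h(\beta)/Z+Z']$. When $\beta\sim\pi$, its conditional law given the data is $\Pi$. Therefore $\sum_\beta\pi(\beta)F_\pi(\beta)\le1+2=3$.

The map $\pi\mapsto F_\pi$ is continuous on the whole simplex. Indeed, all likelihoods are positive, so $\Pi$ is continuous in $\pi$. So is $h$, because $m^*$ lies in the convex hull of $\Theta$ and is unique modulo the null space. The integrands are bounded, and dominated convergence applies.

By Brouwer's theorem, some $\pi$ equals the Euclidean projection of $\pi+F_\pi$ onto the simplex. For this $\pi$ we have $\langle F_\pi,\pi'-\pi\rangle\le0$ for all priors $\pi'$. Hence $F_\pi(\beta)\le3$ for *every* $\beta\in\Theta$. It follows that under each $\beta$ there is a light $V$ with

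$$\log Z'\le V,\qquad\gamma\big(q(\beta-m^*)-\varphi(\beta)\big)\le\log Z+V.\tag{11}$$

*Coercivity.* If $\|b-U\|^2\ge4\kappa\bar R$, then $D(b,U)\ge2(1+\epsilon)R(T,b)$. In that case

$$g(b)\ge D(b,U)/2\ge\|b-U\|^2/(2\kappa),\qquad q(b-U)\le\kappa^2g(b).\tag{12}$$

Otherwise, for $c_1$ small, Lemma 1 ii) and iii) give $q(b-U)\le(1+\epsilon)D(b,U)$. In both cases

$$(1+\epsilon)\,q(b-U)\le\varphi(b)+4\kappa^2g(b).$$

Now $\mathbb E_Qq(b-m_Q)\le\mathbb E_Qq(b-U)$, and $\delta_1n\mathbb E_Qg\le\mathrm{KL}(Q\|\Pi)+\log Z'$. Since $4\kappa^2\gamma=\delta_1n/2$, we obtain

$$S(Q)\ge\tfrac12\mathrm{KL}(Q\|\Pi)+\frac{\epsilon\gamma}\kappa\,\mathbb E_Q\|b-U\|^2-V.\tag{13}$$

Taking $Q=Q^*$ gives $\log Z\le V$, so (11) proves ii). Inequality (11) also gives $S(Q^*)=-\log Z\le H$, hence $S(Q)\le e(Q)+H$. By Proposition 1 we have $n\|U-\beta\|^2\le\kappa H$. Together with (13), this proves iii).

For iv), let $\|b-U\|>s$. By (12),

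$$\log h(b)\le2\gamma q(b-U)+2\gamma q(U-m^*)\le\delta_1ng(b)-\frac{3\delta_1ns^2}{8\kappa}+\kappa n\|U-m^*\|^2.$$

By iii) at $Q^*$, the last term is at most $2\kappa C_1H$. Exponentiate and integrate against $\Pi$, using $Z'\le e^H$ and $1/Z\le e^H$. This gives iv) after enlarging $C_1$. ∎

## E Proof of Theorem 1

**Proof:** It suffices to obtain the factor $(1+\epsilon)^6$. With $\delta$ and $C_1$ as in Section 3, we choose $s_0$, then $s_1\le s_0/2$, and then $c\le c_1/2$. Each is sufficiently small in terms of $\epsilon,\kappa,\omega$ and the earlier choices. Since $D\le C$, we may assume that $n$ exceeds a constant depending on these choices, and that $v\le n$.

*Reduction to a finite set.* Take a finite net $W$ of $\mathcal F$, and round both $T$ and $\beta$ to it. By Pinsker's inequality and Lemma 1 v), a fine enough net changes the law of the sample by at most $e^{-n}$ in total variation, and changes $D$ and $R$ by at most $1/n$. So we may assume that $T$ takes values in $W$, and it suffices to treat the signals in

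$$\Theta=\{b\in W:R(T,b)\le2c\}.$$

If $\Theta$ is empty there is nothing to prove. Otherwise let $f$ be given by Definition 1, and fix $\beta\in\Theta$. We show that every minimizer satisfies $D(\beta,\hat w_f)\le(1+\epsilon)^3\varphi(\beta)+V/n$ for a light $V$.

Fix a light $V_0\ge1$ that dominates the variable in Proposition 3 and those in Proposition 2 for $s=s_0$ and $s=s_1$. Its lightness constant does not depend on $c$. Let $H=n\varphi(\beta)+V_0$. If $V_0>cn$, the claim follows from $D\le C$. So assume $V_0\le cn$. Then $H\le17cn$, and Proposition 3 iii) at $Q^*$ gives $\|U-\beta\|\le s_0/2$.

*The error in the objective.* Call $Q\ll\pi$ admissible if its support has diameter at most $s_1$. By (2) and (3), every minimizer $\hat w_f$ is the mean of a minimizer $\hat Q$ of $S+E$ over admissible $Q$, where

$$E(Q)=(n-\gamma)\,\mathbb E_Qq_{m_Q}(b-m_Q)+\gamma\,\mathbb E_Qq_U(b-m_Q)-\Gamma(Q).$$

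For all admissible $Q$, Propositions 2 ii) and 3 iii) give

$$|E(Q)|\le Cs_1^2n+CC_1\omega(s_1)^2\big(e(Q)+H\big)+V_0.\tag{14}$$

Put $\eta=\omega(2s_0)$. If $Q$ is supported within distance $s_0$ of $\beta$, Lemma 1 ii) lets us replace both quadratic forms in $E$ by $q_\beta$. The cost is at most $C\eta(N(Q)+n\|U-\beta\|^2)$. For such $Q$, Propositions 2 i) and 3 iii) therefore give

$$|E(Q)|\le CC_1\eta\big(e(Q)+H\big)+V_0.\tag{15}$$

We take $s_0$ and $s_1$ so small that the coefficients of $e(Q)$ in (14) and (15) are at most $1/2$.

*A good admissible distribution.* Let $Q^\circ$ be $Q^*$ conditioned on $\|b-U\|\le s_1/2$. For small $c$ and large $n$, Proposition 3 iv) bounds the discarded mass by $\exp(-ns_1^2/(8C_1))\le1/n$. Thus $\|m_{Q^\circ}-m^*\|\le C/n$, and Proposition 3 i) gives $e(Q^\circ)\le1$. Moreover, $Q^\circ$ is admissible and (15) applies to it. By the optimality of $\hat Q$,

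$$e(\hat Q)\le CC_1\eta H+2V_0+|E(\hat Q)|.\tag{16}$$

*Localization.* Inserting (14) into (16) gives $e(\hat Q)\le C(H+s_1^2n)$. By Proposition 3 iii) and the choice of $s_1$ and $c$,

$$\mathbb E_{\hat Q}\|b-\beta\|^2\le CC_1(c+s_1^2)\le s_0^2/4.$$

So some point in the support of $\hat Q$ is within $s_0/2$ of $\beta$. Since $\hat Q$ is admissible, its whole support is within $s_0$ of $\beta$.

*The sharp bound.* We may now insert (15) into (16), which gives $e(\hat Q)\le CC_1\eta H+CV_0$. Choose $s_0$ so that $CC_1\eta\le\epsilon^2\delta$. Proposition 3 i) then yields

$$q_U(\hat w_f-m^*)\le\epsilon^2\varphi(\beta)+V/n.$$

Combining this with Proposition 3 ii),

$$q_U(\hat w_f-\beta)\le(1+\epsilon)\,q_U(m^*-\beta)+(1+1/\epsilon)\,q_U(\hat w_f-m^*)\le(1+\epsilon)^2\varphi(\beta)+V/n.$$

Finally, $e(\hat Q)\le CH$. By Lemma 1 ii), iii) and Proposition 3 iii),

$$D(\beta,\hat w_f)-q_U(\hat w_f-\beta)\le C\eta\big(\|\hat w_f-\beta\|^2+\|U-\beta\|^2\big)\le CC_1\eta H/n\le\epsilon\varphi(\beta)+V/n.$$

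This proves the claim. Markov's inequality for the light variable $V$ gives the probability bound, and integrating that bound gives the bound on the risk. ∎

## F Proof of Theorem 2

**Proof:** Fix a small $\epsilon$ and let $t=\lfloor(1-\epsilon)n\rfloor$. The hypotheses imply $r_n(t)\to0$. Choose an estimator on $t$ samples whose maximal risk is at most $(1+\epsilon)r_n(t)$. For large $n$ this is below $c_\epsilon$. Theorem 1 then gives a regularizer with maximal risk at most $(1+\epsilon)^2r_n(t)+2C_\epsilon/n$. Divide by $r_n(n)$ and let $\epsilon\downarrow0$ slowly enough with $n$. The matching lower bound is the definition of $r_n(n)$. ∎

## G Proof of Proposition 4

**Proof:** Write $y=X\beta+\sigma\xi$, and rescale so that $L(w)=\frac12\|y-Xw\|^2$. Let $v=(1,\dots,1)/\sqrt n$. A maximal $\frac12$-separated subset of the unit ball has at least $2^n$ points. So for small $a>0$ there is a $\frac12$-separated set $\Theta_n$ of size $\lceil e^{an}\rceil$ that contains $\pm v$. By the Chernoff bound, least squares over $\Theta_n$ with $t$ samples errs with probability at most $|\Theta_n|(1+1/(16\sigma^2))^{-t/2}$. This is exponentially small for $t=\lfloor n/2\rfloor$ and small $a$.

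Suppose that the maximal risk of $\hat w_f$ tends to zero along a subsequence. Then for some $\rho_n\to0$ we have $\|\hat w_f-\beta\|\le\rho_n$ with probability tending to one, uniformly on $\Theta_n$. The random estimates below also hold with probability tending to one. We have $\|X\|_{\rm op}\le(2+o(1))\sqrt n$, so moving a bounded $w$ by $o(1)$ changes $L(w)$ by $o(n)$. The vector $z=X^\top\xi$ is $\|\xi\|$ times a standard Gaussian vector, and

$$L(\beta+d)-L(\beta)=-\sigma\langle z,d\rangle+\tfrac12\|Xd\|^2.\tag{17}$$

*Convex $f$.* Choose $\beta\in\Theta_n$ to maximize $\inf\{f(w):\|w-\beta\|\le\rho_n\}$. By Sudakov's minoration and Gaussian concentration, some $\beta'\in\Theta_n$ has $\langle z,\beta'-\beta\rangle\ge a'n$, for a constant $a'>0$. By the choice of $\beta$, some $w'$ within $\rho_n$ of $\beta'$ has $f(w')\le f(\hat w_f)+1$. Move from $\hat w_f$ toward $w'$ by a small fixed fraction of the way. Then $f$ increases by at most one, while by (17) $L$ decreases by a constant multiple of $n$. This contradicts optimality.

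*Separable $f$.* Draw $(X,y)$ under $v$, so that $(X,-y)$ is a sample under $-v$. Let $w^+$ and $w^-$ be the two minimizers, and let $s=\operatorname{sign}(z)/\sqrt n$. Exchange the coordinates of $w^+$ and $w^-$ where $s_j<0$. The new vectors are within $o(1)$ of $s$ and $-s$, and the sum of their regularizers is unchanged. Adding the two optimality inequalities gives $L(v)\le L(s)+o(n)$. But (17) gives

$$L(s)-L(v)\le\big(-12\sqrt{2/\pi}+8+o(1)\big)n<-n,$$

a contradiction. ∎

## H Proof of Proposition 5

**Proof:** Let $p=\lfloor\sqrt n\rfloor$. Let $x$ equal each of $1,\dots,p$ with probability $1/n$, and equal $0$ otherwise. Take standard Gaussian noise and $\mathcal F=\{w:w_0=0,\ |w_j|\le1\}$. Assumption 1 holds with $\omega\equiv2$, apart from the limit requirement. All risks are at most $2p/n\to0$.

Give $\beta_1,\dots,\beta_p$ independent uniform signs. Let $N_j$ and $Y_j$ be the number and the sum of the responses at $j$. The posterior mean is $\tanh Y_j$. With $\lfloor\tau n\rfloor$ samples, the Bayes risk is $\frac p{2n}(M(\tau)+o(1))$. Here $M(\tau)$ is the minimum mean squared error for a random sign observed a Poisson$(\tau)$ number of times, and $M$ is continuous.

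Suppose Theorem 1 held. Apply it to the posterior mean on $\lfloor(1-\epsilon)n\rfloor$ samples, and select the minimizer $\hat w$ as a function of $(N_j,Y_j)_{j\ge1}$. By Pythagoras,

$$\frac1p\sum_j\mathbb E(\hat w_j-\tanh Y_j)^2\le(1+\epsilon)M(1-\epsilon)-M(1)+o(1).\tag{18}$$

The right side is arbitrarily small for small $\epsilon$. Up to total variation $p/n$, we may take the pairs $(N_j,Y_j)$ to be independent, with $N_j\sim$ Poisson$(1)$.

Couple two such data sets as follows, independently over $j$. With a small fixed probability, one has $N_j=5$ and $Y_j\in[2,2.1]$, while the other has $N_j=1$ and $Y_j\in[1,1.1]$, in random order. Otherwise they agree at $j$. Both events have positive probability, so such a coupling exists. Adding the optimality inequalities for the two minimizers $w,w'$ cancels $f$ and gives

$$\sum_j(w_j-w_j')\Big[\tfrac12(N_j-N_j')(w_j+w_j')-(Y_j-Y_j')\Big]\le0.$$

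The terms where the data agree vanish. Every other term exceeds $0.3$ at $w_j=\tanh Y_j$, $w_j'=\tanh Y_j'$, and is Lipschitz in $(w_j,w_j')\in[-1,1]^2$ with an absolute constant. Taking expectations bounds the left side of (18) below by a positive constant independent of $\epsilon$. This is a contradiction. ∎
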